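# Adaptive Monte Carlo beyond Averaging: A Tail Threshold for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study procedures that call $K$ unbiased Monte Carlo estimators in sequence and try to match the mean squared error (MSE) of the best one. Bandit lower bounds govern this task when the observations are averaged. We determine what remains of these bounds when the final estimate is arbitrary. For equal-cost i.i.d. estimators with finite positive variances and a unique best one, the answer depends on whether the best one satisfies $\mathbb E\exp(c|X|^{2/3})<\infty$ for every $c$. If it does, every procedure whose MSE-regret is always subpolynomial has $\limsup R_n/\log n\ge C^*$ on a Baire-generic problem with the same tails, for an explicit and attainable $C^*>0$. If it does not, one such procedure has $R_n/\log n\to-\infty$ on every problem with the same tails, along a common sequence of horizons. For lognormal or Pareto tails this holds along all horizons. We also show that no final estimate improves the worst-case rates of averaging, for bounded observations or under a moment bound of order $q\in(2,4]$, once $n/K$ exceeds an absolute constant.

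## 1. Introduction

Most integrals can be estimated without bias in several ways, and the variances of the competing methods are seldom known beforehand. Neufeld, György, Schuurmans and Szepesvári (2014) proposed choosing among the methods online. Their criterion, the *MSE-regret*, is $n^2$ times the excess MSE after $n$ calls over the sample mean of the best estimator. They proved that, when the final estimate is the plain average, this quantity is exactly a bandit regret. Lower bounds of order $\log n$ on a fixed problem and $\sqrt{Kn}$ in the worst case then carry over. These bounds are tied to the average, and the analysis of variance weighting was left open.

In this paper the final estimate may be any function of the data. This freedom has two effects. Reweighting lowers the price of a call to a poor estimator. A small bias can also lower the error below that of the best sample mean, and this saving might pay for all the exploration.

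Our first contribution is an exact criterion for when it does. Suppose the estimators have equal costs, finite positive variances and a unique best member. If the tail of the best one is lighter than $\exp(-cx^{2/3})$ for every $c$, a logarithmic lower bound holds generically for all procedures with subpolynomial regret, and we identify its optimal constant. Otherwise no finite constant is a valid lower bound in this sense. The tails of the other estimators do not affect which case occurs. Among Weibull tails $\exp(-\lambda x^\beta)$, adaptation has a logarithmic price exactly when $\beta>2/3$.

Second, we show that such savings do not change the worst-case rate. When $n/K$ exceeds an absolute constant, every procedure has worst-case regret $\Omega(K^{1-2/q}n^{2/q})$ under a moment bound of order $q\in(2,4]$, and $\Omega(\sqrt{Kn})$ for bounded observations. The reduction of Neufeld et al. attains both rates.

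The closest lower bound we know is that of Masoumian et al. (2021), who obtain the worst-case order $\sqrt{Kn}$ for *unbiased* final estimates. Cowan and Katehakis (2015) minimize the number of suboptimal calls among Gaussian sources with equal means. Lee et al. (2026) analyze inverse-variance weighting with costs, with optimality results for the leading term of the error, which the MSE-regret subtracts.

For a single sample, it is classical that shrinkage helps under heavy tails (Fuller, 1991; Rivest and Hurtubise, 1995). Levit (1990) studied such second-order improvements through one-parameter submodels and found rates that include $(\log n)^a/n^2$. The principle that the tail controls the possible gain belongs to that line of work. Our subject is its competition with the cost of exploration.

## 2. Background on Bandit Lower Bounds

Let estimator $k$ have law $\psi_k$, mean $\mu$ and variance $V_k=\mathbb V(\psi_k)$. In the analysis we label the best estimator $1$. Let $I_t$ and $Y_t$ be the choice and the observation in round $t$, and let $T_k(n)$ count the calls to $k$. The MSE-regret of an estimate $\hat\mu_n$ is

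$$R_n=n^2\,\mathbb E(\hat\mu_n-\mu)^2-nV_1 .$$

For the plain average, Neufeld et al. (2014) prove the identity

$$R_n=\sum_k (V_k-V_1)\,\mathbb E\,T_k(n).\tag{1}$$

They combine it with the bandit lower bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996). For allocation rules that make subpolynomially many suboptimal calls on every $K$-tuple of laws on $[0,1]$, this gives

$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\sum_{k\ge2}\frac{V_k-V_1}{\inf\{\mathrm{KL}(\psi_k,\phi):\phi\text{ on }[0,1],\ \mathbb V(\phi)<V_1\}}.\tag{2}$$

We will use four standard facts about relative entropy.

* **(F1)** If two problems differ only in estimator $k$, with laws $\psi$ and $\phi$, the divergence between their $n$-round histories is $\mathbb E[T_k(n)]\,\mathrm{KL}(\psi,\phi)$. The expectation is taken in the first problem (Lattimore and Szepesvári, 2020, Lemma 15.1).
* **(F2)** By data processing, $\mathrm{KL}(P,Q)\ge P(A)\log(1/Q(A))-\log2$ for every event $A$.
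* **(F3)** $\mathrm{KL}$ is jointly lower semicontinuous under weak convergence (Posner, 1975).
* **(F4)** The empirical law $\hat\psi$ of $r$ draws from a law $\psi$ on $a$ points satisfies $\mathbb P(r\,\mathrm{KL}(\hat\psi,\psi)\ge z)\le(r+1)^ae^{-z}$ (Cover and Thomas, 2006, Section 11.2).

## 3. Arbitrary Combination Rules

**Assumption 3.1.** There are $K\ge2$ independent estimators of equal cost. Each produces i.i.d. values in a known closed interval $\mathcal X$, possibly all of $\mathbb R$. They share a mean, their variances lie in $(0,\infty)$, and exactly one variance is smallest.

We call such a tuple $\Psi=(\psi_k)$ an *instance*. A *procedure* is a sequential allocation rule together with arbitrary estimates $\hat\mu_n$; both may be randomized. It is *consistent* if, on every instance and for every $a>0$, it has $R_n\le n^a$ for all large $n$.

The constant that replaces the one in (2) is

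$$C^*(\Psi)=\sum_{k\ge2}\frac{\Gamma_k}{D_k},\qquad \Gamma_k=\frac{V_1}{V_k}(V_k-V_1),$$

where

$$D_k=\inf\{\mathrm{KL}(\psi_k,\phi):\phi\text{ is a law on }\mathcal X\text{ with mean }\mu\text{ and }\mathbb V(\phi)\le V_1\}.$$

Lemma 2 in Appendix B shows that $0<D_k<\infty$. The mean constraint appears because a confusing alternative must itself be an instance, as in Graves and Lai (1997).

On $[0,1]$, each term of $C^*$ is at most $V_1/V_k$ times the corresponding term of (2). For example, let $\psi_k$ be uniform on $\mu\pm\sqrt{V_k}$. By Chebyshev's inequality, a feasible $\phi$ gives these two points mass at most $V_1/V_k$. Mixing $\psi_k$ with an atom at $\mu$ attains this, so $D_k=\log(V_k/V_1)$. The contribution of estimator $k$ is then below $V_1$, and it *decreases* as the estimator gets worse.

Identity (1) fails for general estimates. All our lower bounds rest on the following substitute, a weighted van Trees inequality (see Gill and Levit, 1995) arranged to display the allocation.

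**Theorem 1 (Regret Inequality).** *For $u$ in a compact interval, let $\psi_{k,u}\propto e^{\theta_k(u)h_k}\psi_k$, with $h_k$ bounded and $\theta_k$ smooth. Suppose that each $\Psi_u=(\psi_{k,u})_k$ is an instance with best estimator $i$, and that $\theta_i'>0$. Write $\mathbb V_{k,u}$ for variance under $\psi_{k,u}$, and set*

$$\kappa=1/\theta_i',\qquad \gamma_k=\mathbb V_{i,u}(h_i)-(\kappa\theta_k')^2\,\mathbb V_{k,u}(h_k).$$

*Let $f$ be a $C^1$ function that vanishes at the endpoints and has $\int f^2=1$. Then every procedure satisfies*

$$\int f^2R_n(\Psi_u)\,du\ \ge\int f^2\Big\{\sum_{k\ne i}\gamma_k\,\mathbb E_uT_k(n)-n\,\mathbb V_{i,u}(X-h_i)\Big\}du-\int(2f'\kappa+f\kappa')^2du.\tag{3}$$

The proof is in Appendix A. When $i=1$ and every $h_k(x)=x$, we have $\gamma_k=\Gamma_k$, and the term proportional to $n$ vanishes. The last integral bounds what bias can gain. For a path of length $\tau$ it is of order $\tau^{-2}$.

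## 4. The Tail Threshold

Define

$$\Lambda(\Psi)=\sup\Big\{c\ge0:\int e^{c|x|^{2/3}}d\psi_1<\infty\Big\}\in[0,\infty].$$

The exponent has a simple informal explanation. If the largest of $n$ observations is about $x$, an exponential tilt of size $(\log n)/x$ already changes the visible tail substantially. The gain allowed by (3) is then $(x/\log n)^2$. This matches the exploration cost $\log n$ at $x=(\log n)^{3/2}$, the size of the sample maximum under the tail $\exp(-x^{2/3})$.

An arbitrary estimate can be tailored to a single instance, so a lower bound must refer to a family. The *tail class* $\mathcal T(\Psi)$ consists of the instances $(e^{g_k}\psi_k)_k$ in which estimator $1$ is still best, $g_2,\dots,g_K$ are bounded, and $g_1$ is locally bounded and $o(|x|^{2/3})$. We give it the metric induced by

$$\|g_1\|_*+\sum_{k\ge2}\|g_k\|_\infty,\qquad \|g\|_*=\operatorname*{ess\,sup}_x\frac{|g(x)|}{1+|x|^{2/3}}.$$

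Every member generates the same class and metric, and $\Lambda$ is constant on the class.

### 4.1 Light Tails

**Theorem 2 (Lower Bound for Arbitrary Rules).** *Let $\Psi$ be an instance with $\Lambda(\Psi)=\infty$, and fix any consistent procedure.*

*(a) For every neighborhood $\mathcal U$ of $\Psi$ in $\mathcal T(\Psi)$,*

$$\liminf_{n\to\infty}\ \sup_{\Psi'\in\mathcal U}\frac{R_n(\Psi')}{\log n}\ge C^*(\Psi).$$

*(b) For every infinite set $\mathcal N$ of horizons, all $\Psi'$ in a dense $G_\delta$ subset of $\mathcal T(\Psi)$ satisfy*

$$\limsup_{n\in\mathcal N}\frac{R_n(\Psi')}{\log n}\ge C^*(\Psi').$$

The proof is in Appendix B. The difficulty is that small regret on an instance no longer implies a good allocation there, so the Lai–Robbins argument cannot start. We move the instance and all its alternatives along one common path. Baire's theorem makes consistency uniform along the path, and (3) turns this into control of the allocation. The change of measure is then applied to mixtures over the path.

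### 4.2 A Matching Procedure and Its Gain under Heavy Tails

Algorithm 1 labels each call in advance as a *test* call or a *main* call, and only test observations affect the allocation. Let $\hat\psi_{k,r}$ be the empirical law of the first $r$ test observations of estimator $k$.

Split the first $j^3$ of these observations into $j^2$ blocks of length $j$. Let $\hat\mu_{k,j}$ and $\hat V_{k,j}$ be the medians of the blocks' empirical means and variances. This is the median-of-means device, used for bandits by Bubeck et al. (2013).

Fix measurable maps $Q_j:\mathbb R\to\mathbb R$ that take at most $\sqrt j$ values and converge to the identity uniformly on bounded sets. Write $\mathrm{KL}_j$ for the divergence between the images of two laws under $Q_j$, and put $z_j=j\log2+j^{2/3}$.

> **Algorithm 1.** Choose any leader $\ell_0$. In epoch $j=1,2,\dots$, with $\ell=\ell_{j-1}$:
>
> 1. Extend the test sample of $\ell$ to size $j^3$. Let $H_j$ be the set of laws on $\mathcal X$ whose mean differs from $\hat\mu_{\ell,j}$ by less than $j^{-1/4}$ and whose variance is less than $\hat V_{\ell,j}$.
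> 2. For each $k\ne\ell$, run through $r=1,\dots,j^3$, making a test call only when $r$ exceeds the current test sample size. Stop and *reject* $k$ as soon as $r\inf_{\phi\in H_j}\mathrm{KL}_j(\hat\psi_{k,r},\phi)\ge z_j$.
> 3. If every $k\ne\ell$ was rejected, set $\ell_j=\ell$. Otherwise extend all test samples to size $j^3$, and let $\ell_j$ minimize $\hat V_{k,j}$.
> 4. Make $2^j$ main calls to $\ell_j$.

A test call to $k$ at time $t$ receives the weight $w_t=\min\{1,\bar V_\ell/\bar V_k\}$. Here $\bar V$ denotes the empirical variance of earlier test observations, and $w_t=1$ if the ratio is undefined. At time $n$, let $W$ be the sum of these weights and $\bar Y$ the average of the main observations. The estimate is

$$\hat\mu_n=\frac1n\Big(\sum_{\text{test }t\le n}w_tY_t+(n-W)\bar Y-B_n\Big).\tag{4}$$

The *correction* $B_n$ is a function of the last $m=\lfloor n/2\rfloor$ main observations. Formula (4) is defined for all $n$ beyond a deterministic bound; before that, we output $0$.

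**Lemma 1.** *Let $\sup|B_n|=O(\sqrt{\log n})$ and fix an instance. Let $\mathbb E_1$ denote expectation when $B_n$ is evaluated on i.i.d. draws $X_1,\dots,X_m$ from $\psi_1$, and let $S_m=\sum_i(X_i-\mu)$. If $\mathbb E_1[S_mB_n]\ge0$ for all large $n$, then*

$$R_n\le(C^*+o(1))\log n+\mathbb E_1[B_n^2]-2\,\mathbb E_1[S_mB_n].$$

The proof is in Appendix B. The lemma also shows why Theorem 2(b) needs an exceptional set. Take $B_n=\operatorname{sign}(\sum_iX_i-m\mu_0)$ for a fixed $\mu_0$. This is nondecreasing in $S_m$, so the procedure is consistent. When $\mu=\mu_0$ we have $\mathbb E_1[S_mB_n]=\mathbb E_1|S_m|\asymp\sqrt n$, and the regret is eventually negative. This is a form of Hodges' superefficiency (see Le Cam, 1953).

The next correction favors a tail exponent in place of a value of the mean, and so it gains on whole tail classes. Fix $\lambda\in[0,\infty)$ and put

$$\zeta=\frac1{1+\lambda},\quad L=\log(m+1),\quad x_n=(\zeta L)^{3/2},\quad\alpha=\frac{\zeta^{3/2}}{32},\quad F(z)=\int_0^z\frac{dy}{\sqrt{|y-\zeta|}}.$$

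Among the $m$ observations, let $N^+$ count those above $x_n$ and $N^-$ those below $-x_n$. Let $\mathcal A_\lambda$ be the procedure (4) with

$$B_n=b(N^+)-b(N^-),\qquad b(r)=\alpha\sqrt L\;F\Big(\frac{\log(1+r)}L\Big).$$

**Theorem 3 (Upper Bounds).** *For every $\lambda\in[0,\infty)$ and every instance, $\mathcal A_\lambda$ has the following properties.*

*(a) $\limsup_n R_n/\log n\le C^*(\Psi)$. In particular, $\mathcal A_\lambda$ is consistent.*

*(b) $R_n/\log n\to-\infty$ along every sequence of horizons on which $x_n^{-2/3}\log\psi_1(|X|>x_n)\to-\lambda$.*

*Proof.* On $[0,1]$ we have $F'\ge1$ and $F^2\le8$. For $1\le r\le m$, let $\omega(r)\ge1$ be the infimum of $F'$ on $[\log r/L,\ \log(r+1)/L]$, and set $\omega(0)=0$. Since $r\log(1+1/r)>1/2$ for $r\ge1$,

$$b(r)^2\le8\alpha^2L\,\omega(r),\qquad r\{b(r)-b(r-1)\}\ge\frac{\alpha\,\omega(r)}{2\sqrt L},$$

where all terms are read as zero at $r=0$.

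Take $n$ so large that $x_n\ge2|\mu|$. The count $N^+-\mathbb I\{X_i>x_n\}$ is independent of $X_i$, so

$$\begin{aligned}\mathbb E_1[S_mb(N^+)]&=\sum_i\mathbb E_1\Big[(X_i-\mu)\big\{b(N^+)-b(N^+-\mathbb I\{X_i>x_n\})\big\}\Big]\\&\ge\frac{x_n}2\cdot\frac{\alpha}{2\sqrt L}\,\mathbb E_1\omega(N^+)=8\alpha^2L\,\mathbb E_1\omega(N^+).\end{aligned}$$

The symmetric bound holds for $-\mathbb E_1[S_mb(N^-)]$. Hence $\mathbb E_1[S_mB_n]\ge0$. Since $B_n^2\le b(N^+)^2+b(N^-)^2$, Lemma 1 gives

$$R_n\le(C^*+o(1))\log n-8\alpha^2L\;\mathbb E_1[\omega(N^+)+\omega(N^-)].$$

This proves (a). Under the hypothesis of (b), the larger of the two tail probabilities, $p_n$, satisfies

$$\log(mp_n)=(1-\lambda\zeta+o(1))L=(\zeta+o(1))L .$$

The corresponding binomial count $N$ therefore has $N/(mp_n)\to1$ in probability. Since $F'$ diverges at $\zeta$, we get $\omega(N)\to\infty$ in probability, and so $\mathbb E_1\omega(N)\to\infty$. ∎

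Thus the single procedure $\mathcal A_0$ attains the constant of Theorem 2, and it has $R_n/\log n\to-\infty$ whenever $\log\psi_1(|X|>x)=o(x^{2/3})$. This covers every instance whose best estimator has a lognormal or Pareto tail.

### 4.3 The Dichotomy

**Theorem 4 (Tail Threshold).** *For an instance $\Psi$, the following are equivalent.*

1. *$\int e^{c|x|^{2/3}}d\psi_1=\infty$ for some $c>0$.*
2. *There are a consistent procedure and an infinite set $\mathcal N$ with $\limsup_{n\in\mathcal N}R_n(\Psi')/\log n<C^*(\Psi')$ for all $\Psi'\in\mathcal T(\Psi)$.*
3. *There are a consistent procedure and an infinite set $\mathcal N$ with $\lim_{n\in\mathcal N}R_n(\Psi')/\log n=-\infty$ for all $\Psi'\in\mathcal T(\Psi)$.*

*Proof.* Clearly 3 implies 2, and 2 implies 1 by Theorem 2(b). Assume 1, and use $\mathcal A_\lambda$ with $\lambda=\Lambda(\Psi)$. We claim that, along some infinite $\mathcal N$,

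$$\psi_1(x_n<|X|\le2x_n)\ge\exp\big(-(\lambda+o(1))x_n^{2/3}\big).\tag{5}$$

Otherwise the left side is eventually at most $\exp(-cx_n^{2/3})$ for some $c>\lambda$. Fix $c'\in(\lambda,c)$. Since $x_n\uparrow\infty$ and $x_{n+1}/x_n\to1$, we get $\psi_1(y<|X|\le y+1)\le\exp(-c'y^{2/3})$ for all large $y$. Summing over integers $y$ yields $\Lambda\ge c'$, a contradiction.

Passing to $\Psi'\in\mathcal T(\Psi)$ changes the left side of (5) by a factor $\exp(o(x_n^{2/3}))$. So the right side of (5) is also a lower bound on $\psi_1'(|X|>x_n)$. Markov's inequality and $\Lambda(\Psi')=\lambda$ give the matching upper bound. Theorem 3(b) now yields 3. ∎

For regular tails, the threshold can be stated without tail classes or a special set of horizons.

**Corollary 1 (Weibull Tails).** *Let $\mathcal X$ be unbounded and fix $\beta,\lambda>0$. Let $\mathcal W$ be the set of instances with $\log\psi_1(|X|>x)\sim-\lambda x^\beta$.*

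* *If $\beta>2/3$, every consistent procedure has $\limsup R_n/\log n\ge C^*>0$ on some member of $\mathcal W$.*
* *If $\beta\le2/3$, one consistent procedure has $R_n/\log n\to-\infty$ on every member of $\mathcal W$.*

*Proof.* For $\beta<2/3$ use $\mathcal A_0$, and for $\beta=2/3$ use $\mathcal A_\lambda$. For $\beta>2/3$, take $\Psi\in\mathcal W$ and $\Psi'\in\mathcal T(\Psi)$. Then $\Lambda=\infty$, so $e^{g_1}$ has all moments. Hölder's inequality gives $\psi_1'(A)\le C_r\psi_1(A)^{1-1/r}$ for every event $A$ and every $r>1$, and likewise with the two laws exchanged. Hence $\mathcal T(\Psi)\subset\mathcal W$, and Theorem 2(b) applies. ∎

## 5. Worst-Case Regret

Under a low-order moment bound, the rare large values that make a variance hard to learn are also the values that shrinkage removes. One might therefore hope to improve the bandit rate. The next result rules this out.

**Theorem 5 (Minimax Lower Bounds).** *There are absolute constants $c,C>0$ such that the following holds for all $K\ge2$, all $n\ge CK$ and every procedure, consistent or not.*

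*(a) If $\mathcal X\supseteq[0,\infty)$ and $q\in(2,4]$, some instance with $\max_k\int|x|^qd\psi_k\le1$ has $R_n\ge cK^{1-2/q}n^{2/q}$.*

*(b) If $\mathcal X\supseteq[0,1]$, some instance supported on $[0,1]$ has $R_n\ge c\sqrt{Kn}$.*

The proof is in Appendix C. Both rates are attained by averaging and passing the rewards $-Y_t^2$ to a bandit algorithm, as Neufeld et al. propose. In (a) these rewards have a moment of order $q/2$ bounded by one. Robust UCB (Bubeck et al., 2013) then achieves the rate up to a logarithmic factor, which Wei and Srivastava (2021) remove for a known horizon. In (b), MOSS (Audibert and Bubeck, 2010) achieves the rate.

## 6. Conclusion

For equal-cost i.i.d. estimators, we have described how far a better combination rule can improve on the bandit reduction. In the worst-case settings of Theorem 5 it gains at most a constant factor. On generic light-tailed instances, a consistent procedure can lower the logarithmic constant to $C^*$ and no further. On every other tail class it can send $R_n/\log n$ to $-\infty$, at least along a common sequence of horizons.

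The upper bounds are asymptotic, and we make no claim about the performance of Algorithm 1 at moderate $n$. In the boundary case $0<\Lambda<\infty$, the correction uses the value of $\Lambda$. Unequal costs and ties for the smallest variance are not treated.

## References

Audibert, J.-Y. and Bubeck, S. Regret bounds and minimax policies under partial monitoring. *JMLR*, 11, 2010.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Trans. Inform. Theory*, 59, 2013.

Burnetas, A. and Katehakis, M. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 17, 1996.

Cover, T. and Thomas, J. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

Cowan, W. and Katehakis, M. Asymptotically optimal sequential experimentation under generalized ranking. arXiv:1510.02041, 2015.

Fuller, W. Simple estimators for the mean of skewed populations. *Statistica Sinica*, 1, 1991.

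Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Graves, T. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 35, 1997.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.

Lattimore, T. and Szepesvári, Cs. *Bandit Algorithms*. Cambridge University Press, 2020.

Le Cam, L. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1, 1953.

Lee, J., Kim, S., Jedra, Y., Proutière, A., and Yun, S.-Y. Instance-optimal estimation with multiple LLM judges on a budget. arXiv:2605.23362, 2026.

Levit, B. Approximately integrable linear statistical models in non-parametric estimation. Technical report, Purdue University, 1990.

Masoumian, A., Kiyani, S., and Yassaee, M. H. Sequential estimation under multiple resources: a bandit point of view. arXiv:2109.14703, 2021.

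Neufeld, J., György, A., Schuurmans, D., and Szepesvári, Cs. Adaptive Monte Carlo via bandit allocation. *ICML*, 2014. arXiv:1405.3318.

Posner, E. Random coding strategies for minimum entropy. *IEEE Trans. Inform. Theory*, 21, 1975.

Rivest, L.-P. and Hurtubise, D. On Searls' winsorized mean for skewed populations. *Survey Methodology*, 21, 1995.

Wei, L. and Srivastava, V. Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters*, 5, 2021.

## A. Proof for Section 3

We prove Theorem 1, assuming without loss of generality that the left side of (3) is finite. Let $p_u$ be the likelihood ratio of the history, including any internal randomness, with respect to a fixed member of the family. The score

$$s_u=\partial_u\log p_u=\sum_{t\le n}\theta_{I_t}'(u)\Big(h_{I_t}(Y_t)-\int h_{I_t}\,d\psi_{I_t,u}\Big)$$

is a sum of bounded martingale differences. Hence $\mathbb E_us_u=0$ and

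$$\kappa^2\,\mathbb E_us_u^2=n\,\mathbb V_{i,u}(h_i)-\sum_{k\ne i}\gamma_k\,\mathbb E_uT_k(n).\tag{6}$$

Put $G=f\kappa s_u+2f'\kappa+f\kappa'$, so that $\partial_u(f^2\kappa p_u)=fGp_u$. Let $\mu(u)$ be the common mean. Integrating by parts for each history and then taking expectations gives

$$\int f\,\mathbb E_u[(\hat\mu_n-\mu(u))G]\,du=\int f^2\kappa\mu'\,du=\int f^2\operatorname{Cov}_{i,u}(X,h_i)\,du.$$

Expanding $0\le\int\mathbb E_u\{nf(\hat\mu_n-\mu(u))-G\}^2du$ therefore yields

$$n^2\!\int f^2\,\mathbb E_u(\hat\mu_n-\mu(u))^2\ge\int f^2\big\{2n\operatorname{Cov}_{i,u}(X,h_i)-\kappa^2\mathbb E_us_u^2\big\}-\int(2f'\kappa+f\kappa')^2 .$$

Substitute (6) and use $2\operatorname{Cov}(X,h)-\mathbb V(h)=\mathbb V(X)-\mathbb V(X-h)$. ∎

## B. Proofs for Section 4

Both proofs below need some properties of $D_k$.

**Lemma 2.** *For every instance and every $k\ge2$, we have $0<D_k<\infty$, and the following hold.*

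*(a) For each $d<D_k$ there are $\varepsilon>0$ and $j_0$ with the following property. If $j\ge j_0$, $\chi$ is within Kolmogorov distance $\varepsilon$ of $\psi_k$, and $\phi$ is a law on $\mathcal X$ with mean within $\varepsilon$ of $\mu$ and variance at most $V_1+\varepsilon$, then $\mathrm{KL}(\chi,\phi)\ge\mathrm{KL}_j(\chi,\phi)\ge d$.*

*(b) For each $\varepsilon>0$, some law $\phi$ on $\mathcal X$ has mean $\mu$, $0<\mathbb V(\phi)<V_1$, $\mathrm{KL}(\psi_k,\phi)<D_k+\varepsilon$, and $\int e^{\eta x^2}d\phi<\infty$ for some $\eta>0$.*

*Proof.* Mixing $\psi_k$ with an atom at $\mu$ gives $D_k\le\log(V_k/V_1)$.

Consider any sequence of laws on $\mathcal X$ whose means tend to $\mu$ and whose variances have upper limit at most $V_1$. It is tight, and $x$ is uniformly integrable. So a subsequence converges weakly to a law that is feasible in the definition of $D_k$. By (F3) the infimum $D_k$ is attained. It is positive because $\psi_k$ is not feasible.

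If (a) fails, take counterexamples $(j,\chi,\phi)$ with $j\to\infty$ and $\varepsilon\to0$. Along a subsequence, $\chi$ converges weakly to $\psi_k$ and $\phi$ converges weakly to a feasible law. Their images under $Q_j$ have the same limits. Then (F3) gives $D_k\le d$, a contradiction.

For (b), mix a minimizer with a small atom at $\mu$. The variance drops strictly below $V_1$, and the divergence stays below $D_k+\varepsilon$. The resulting law dominates $\psi_k$, so it is nondegenerate. Reweight it by $\exp(s\arctan x-\eta x^2)$ and normalize. The mean, the variance and $\mathrm{KL}(\psi_k,\cdot)$ are continuous in $(s,\eta)\in\mathbb R\times[0,\infty)$, since both laws have finite second moments. At $\eta=0$ the mean is strictly increasing in $s$. The intermediate value theorem thus gives pairs with $\eta>0$, arbitrarily near $(0,0)$, for which the mean is $\mu$. ∎

### Proof of Theorem 2

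Call a law *light* if it integrates $e^{c|x|^{2/3}}$ for every $c$. The locally bounded functions that are $o(|x|^{2/3})$ form a Banach space under $\|\cdot\|_*$.

If $\nu$ is light, dominated convergence shows that $e^g\nu$ depends continuously on $g$ in total variation, as do its first two moments. The same holds for bounded $g$ under $\|\cdot\|_\infty$ when $\nu$ only has finite variance. Thus $\mathcal T(\Psi)$ is an open subset of a closed subset of a Banach space, and Baire's theorem applies to it.

The likelihood ratio of a history is $\exp\sum_tg_{I_t}(Y_t)$, so $R_n$ is lower semicontinuous by Fatou's lemma. By Lemma 2(a), $C^*$ is upper semicontinuous.

**Part (a) implies part (b).** For each $j$, the set

$$O_j=\{\Psi':R_n(\Psi')>(C^*(\Psi')-1/j)\log n\text{ for some }n\in\mathcal N\text{ with }n>j\}$$

is open. Every $\Psi^0\in\mathcal T(\Psi)$ has arbitrarily small neighborhoods on which $C^*<C^*(\Psi^0)+1/(2j)$. Part (a), applied at $\Psi^0$, shows that each of them meets $O_j$. Hence $O_j$ is dense, and $\bigcap_jO_j$ is the required set.

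We prove (a) in three steps, taking $\mathcal U$ to be open.

**Step 1: uniform consistency.** Fix $0<\varepsilon<\min\{1,\Gamma_2,\dots,\Gamma_K\}$, and choose $\phi_2,\dots,\phi_K$ by Lemma 2(b). In the tuple $(\psi_1,\dots,\psi_K,\phi_2,\dots,\phi_K)$, call $\psi_1$ and the $\phi_k$ the *leading* components. They are all light.

Multiply each component by some $e^g$, with $g$ in the $\|\cdot\|_*$-space for leading components and $g$ bounded for the others. The resulting tuples of probability laws with a common mean form a complete metric space. Let $\mathcal S$ be the subset on which $(\psi_1',\dots,\psi_K')\in\mathcal U$ and, for all $k\ge2$,

$$\mathbb V(\phi_k')<\mathbb V(\psi_1'),\qquad \mathrm{KL}(\psi_k',\phi_k')<D_k+\varepsilon,\qquad\Gamma_k'>\Gamma_k-\varepsilon.\tag{7}$$

This set is nonempty. It is open because

$$\mathrm{KL}(e^g\psi_k,e^{\tilde g}\phi_k)=\int e^g\Big(\log\frac{d\psi_k}{d\phi_k}+g-\tilde g\Big)d\psi_k$$

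is continuous in $(g,\tilde g)$.

Each tuple in $\mathcal S$ defines $K$ instances. The first is $\Psi^{(1)}=(\psi_1',\dots,\psi_K')$. For $k\ge2$, $\Psi^{(k)}$ is obtained from it by replacing $\psi_k'$ with $\phi_k'$. The best estimator of $\Psi^{(i)}$ is $i$, and its law is a leading component.

For each $n_0$, the tuples satisfying

$$R_n(\Psi^{(i)})\le n^\varepsilon\quad\text{for all }n\ge n_0\text{ and all }i\tag{8}$$

form a relatively closed subset of $\mathcal S$. By consistency these subsets cover $\mathcal S$. Baire's theorem gives an $n_0$ and an open ball $\mathcal O\subset\mathcal S$ on which (8) holds.

**Step 2: a long path inside the ball.** Let $\nu$ range over the components of the center of $\mathcal O$. Since the leading ones are light, there are levels $b_n\to\infty$ such that

$$b_n=o\big((\log n)^{3/2}\big),\qquad\nu(|X|>b_n)\le n^{-2}\ \text{ for all leading }\nu .$$

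Put $\tau_n=b_n^{-1/3}$, so that $\tau_n\to0$ and $\tau_n^{-2}=o(\log n)$. For leading $\nu$, let $h_\nu(x)$ be $x$ clipped to $[-b_n,b_n]$. For the other components, clip at a fixed large level $\bar b$, chosen below.

Consider the tilts $\nu_\theta\propto e^{\theta h_\nu}\nu$ with $|\theta|\le\eta\tau_n$, where $\eta>0$ is fixed. For leading $\nu$,

$$|\theta h_\nu(x)|\le\eta\min\{|x|^{2/3},\ \tau_n|x|\}.$$

By dominated convergence, the following hold uniformly in $\theta$ as $n\to\infty$. The normalizing constant tends to one. The mixed moments of $(X,h_\nu)$ of order at most three under $\nu_\theta$ tend to those of $(X,X)$ under $\nu$. By the Cauchy–Schwarz inequality, we also have

$$n\,\mathbb V_{\nu_\theta}(X-h_\nu)\le(1+o(1))\,n\Big(\int x^4e^{2\eta|x|^{2/3}}d\nu\Big)^{1/2}\nu(|X|>b_n)^{1/2}=O(1).\tag{9}$$

For the other components, $\theta h_\nu\to0$ uniformly. Any tuple of such tilts is therefore within distance $K\eta+o(1)$ of the center. Fix $\eta$ so that $2K\eta$ is smaller than the radius of $\mathcal O$.

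The mean of $\nu_\theta$ has derivative $c_\nu=\operatorname{Cov}_{\nu_\theta}(X,h_\nu)$. For large $\bar b$ and $n$, this is bounded above and bounded away from zero. So there is $c_1>0$ such that, for $|u|\le c_1\tau_n$, a unique and smooth $\theta_\nu(u)\in[-\eta\tau_n,\eta\tau_n]$ shifts the mean of $\nu$ by $u$. For large $n$ this defines a path of tuples in $\mathcal O$, and hence paths of instances $\Psi_u^{(i)}$.

Apply Theorem 1 to each of these $K$ paths. Take for $f$ a fixed smooth bump, rescaled to $[-c_1\tau_n,c_1\tau_n]$ and normalized. Let $\nu$ be the best component of the path and $\nu'$ its $k$th component. Then $\kappa=c_\nu$ and $\kappa'=(\partial_\theta c_\nu)/c_\nu$ are bounded, since $\partial_\theta c_\nu$ is a third-order central moment. The last integral in (3) is therefore $O(\tau_n^{-2})=o(\log n)$. Moreover, with variances taken under the tilted laws,

$$\gamma_k=\mathbb V(h_\nu)-\frac{c_\nu^2}{c_{\nu'}^2}\,\mathbb V(h_{\nu'}).$$

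As $n\to\infty$, this converges uniformly in $u$. As $\bar b\to\infty$, the limit tends to $\mathbb V(\nu)-\mathbb V(\nu)^2/\mathbb V(\nu')>0$.

By (7), we can fix $\bar b$ so that two things hold for large $n$: every $\gamma_k$ with $k\ne i$ exceeds a constant $\gamma>0$, and $\gamma_k\ge\Gamma_k-\varepsilon$ on the path $\Psi_u^{(1)}$.

**Step 3: change of measure.** Let $P^{(i)}$ be the joint law of $u\sim f^2$ and the history under $\Psi_u^{(i)}$. By (3), (8) and (9),

$$\gamma\,\mathbb E^{(i)}[n-T_i(n)]\le n^\varepsilon+o(\log n)\quad\text{for every }i.$$

Fix $k\ge2$ and let $A=\{T_k(n)\le n/2\}$. Markov's inequality gives $P^{(1)}(A)\to1$ and $P^{(k)}(A)=O(n^{\varepsilon-1})$. Using (F1) conditionally on $u$, together with (7) and (F2), we obtain

$$(D_k+\varepsilon)\,\mathbb E^{(1)}T_k(n)\ge\mathrm{KL}(P^{(1)},P^{(k)})\ge(1-\varepsilon-o(1))\log n.$$

A second use of (3) on the first path now gives

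$$\sup_{\mathcal U}R_n\ge\int f^2R_n(\Psi_u^{(1)})\,du\ge\Big((1-\varepsilon)\sum_{k\ge2}\frac{\Gamma_k-\varepsilon}{D_k+\varepsilon}-o(1)\Big)\log n .$$

Letting $\varepsilon\downarrow0$ proves (a). ∎

### Proof of Lemma 1

Realize the test and main observations of each estimator as independent infinite i.i.d. sequences. Let $\mathcal G$ be the $\sigma$-field generated by all the test sequences. The whole schedule and all the weights are $\mathcal G$-measurable.

At time $n$ the epoch index is at most $J=\lceil\log_2(n+2)\rceil$. Let $A_k$ count the test calls to $k$ so far. Their total $A$ satisfies $A\le KJ^3$.

**Step 1: the leader is rarely wrong.** Fix $d_k\in(0,D_k)$ for each $k\ge2$. Take $\varepsilon$ small enough for Lemma 2(a), and smaller than half of every gap $V_k-V_1$. Let $\mathcal E_j$ be the event that

$$|\hat\mu_{k,j}-\mu|<j^{-1/4}\quad\text{and}\quad|\hat V_{k,j}-V_k|<\varepsilon\quad\text{for all }k.$$

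For large $j$, a single block violates each of these bounds with probability at most $1/4$, by Chebyshev's inequality and the law of large numbers. Hoeffding's inequality then gives $\mathbb P(\mathcal E_j^c)\le2Ke^{-j^2/8}$.

On $\mathcal E_j$, the minimization in line 3 selects estimator $1$. Also, $\psi_1\in H_j$ whenever $\ell_{j-1}\ne1$. So on $\mathcal E_j$, the event $\ell_j\ne1$ forces $r\,\mathrm{KL}_j(\hat\psi_{1,r},\psi_1)\ge z_j$ for some $r\le j^3$. By (F4), for large $j$,

$$\mathbb P(\ell_j\ne1)\le2Ke^{-j^2/8}+j^3(j^3+1)^{\sqrt j}e^{-z_j}=O(2^{-j}j^{-2}).\tag{10}$$

In particular, the expected total number of main calls to suboptimal estimators is finite.

**Step 2: the number of test calls.** Put $r_{k,j}=\lceil z_j/d_k\rceil$. Call epoch $j$ *regular* if $\ell_{j-1}=1$ and every $k\ge2$ is rejected at some $r\le r_{k,j}$.

By Lemma 2(a), an epoch with large $j$ is regular provided that $\ell_{j-1}=1$, $\mathcal E_j$ holds, and each $\hat\psi_{k,r_{k,j}}$ is within Kolmogorov distance $\varepsilon$ of $\psi_k$. By (10) and the Dvoretzky–Kiefer–Wolfowitz inequality, these conditions fail with probability exponentially small in $j$. For $k\ge2$ we have $A_k\le r_{k,J}+\sum_jj^3\,\mathbb I\{j\text{ is not regular}\}$. Hence

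$$\mathbb E(A_k-r_{k,J})^+=O(1),\qquad r_{k,J}\sim\frac{\log n}{d_k}.\tag{11}$$

**Step 3: the weights.** We claim that

$$\mathbb E\sum_{\text{test }t\le n}(w_t-V_1/V_{I_t})^2=o(\log n).\tag{12}$$

A test call to estimator $1$ has weight $1$ unless $\ell_{j-1}\ne1$. By (10), such calls contribute $O(1)$.

For $k\ge2$, let $e_{k,r}\in[0,1]$ be the term belonging to the $r$th test call to $k$, or zero if that call is never made. The call can only occur in an epoch $j\ge r^{1/3}$. By (10) and the Borel–Cantelli lemma, almost surely $\ell_{j-1}=1$ for all large $j$. The weight then uses $j^3$ observations of estimator $1$ and $r-1$ observations of estimator $k$. The strong law gives $e_{k,r}\to0$ almost surely, so $\mathbb Ee_{k,r}\to0$. The contribution of $k$ is at most

$$\sum_{r\le r_{k,J}}\mathbb Ee_{k,r}+\mathbb E(A_k-r_{k,J})^+=o(\log n).$$

This proves (12).

**Step 4: the error without the correction.** Write $n(\hat\mu_n-\mu)=Z+\rho S-B_n$, where

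$$Z=\sum_{\text{test}}w_t(Y_t-\mu),\qquad S=\sum_{\text{main}}(Y_t-\mu),\qquad\rho=\frac{n-W}{n-A}.$$

Since $0\le W\le A\le KJ^3$, we have, uniformly,

$$1\le\rho\le1+o(1),\qquad\rho^2(n-A)=n+A-2W+o(1).$$

The weights are predictable, so $\mathbb EZ=0$ and $\mathbb EZ^2=\mathbb E\sum_{\text{test}}w_t^2V_{I_t}=O(\log^3n)$. Both $Z$ and $\rho$ are $\mathcal G$-measurable. Given $\mathcal G$, the sum $S$ has mean zero and variance $\sum_{\text{main}}V_{I_t}$. With Step 1, and setting $\Gamma_1=0$, we get

$$\begin{aligned}\mathbb E(Z+\rho S)^2-nV_1&=\mathbb E\sum_{\text{test}}\big\{w_t^2V_{I_t}+V_1(1-2w_t)\big\}+O(1)\\&=\mathbb E\sum_{\text{test}}\big\{\Gamma_{I_t}+V_{I_t}(w_t-V_1/V_{I_t})^2\big\}+O(1).\end{aligned}$$

Apply (11) and (12), and let $d_k\uparrow D_k$. This bounds the expression by $(C^*+o(1))\log n$.

**Step 5: the correction.** It remains to bound $\mathbb E[B_n^2-2\rho SB_n-2ZB_n]$. Let $E\in\mathcal G$ be the event that the last $m$ main calls all went to estimator $1$. For large $n$ these calls lie in epochs with $2^j>n/8$, so $\mathbb P(E^c)=O(1/n)$ by (10).

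On $E$, the conditional mean $\mathbb E[B_n\mid\mathcal G]$ equals the constant $\mathbb E_1B_n$. Since $\mathbb EZ=0$,

$$|\mathbb E[ZB_n]|\le2\sup|B_n|\,\sqrt{\mathbb EZ^2\;\mathbb P(E^c)}=o(1).$$

Also on $E$, because $\rho\ge1$ and $\mathbb E_1[S_mB_n]\ge0$,

$$\mathbb E[B_n^2-2\rho SB_n\mid\mathcal G]\le\mathbb E_1[B_n^2]-2\,\mathbb E_1[S_mB_n].$$

Both sides of this inequality are $O(\sqrt{n\log n})$ in absolute value everywhere, so $E^c$ contributes only $o(1)$. Adding these bounds to that of Step 4 proves the lemma. ∎

## C. Proof for Section 5

We prove Theorem 5. All constants here, including those implied by $\asymp$, are absolute.

Let $M\ge2$ and $0<p\le M^{-2}$. For $|u|\le1/M$, let $\nu_u$ be the law on $\{0,1,M\}$ with masses proportional to $(1,e^u,pe^{uM})$. These masses are of orders $1,1,p$.

The vector $v=(M-1,-M,1)$ spans the orthogonal complement of the functions $1$ and $x$ on these three points. This has two consequences. First, adding $sv$ to a law preserves its mean and raises its variance by $sM(M-1)$. Second, two positive laws are exponential tilts of each other exactly when they have the same value of

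$$\Phi(\nu)=\sum_xv_x\log\nu(x).$$

For a small constant $c_0$ and $0\le s\le c_0p$, the masses of $\nu_u+sv$ are still of orders $1,1,p$. Since $M^2\le1/p$,

$$\partial_s\Phi(\nu_u+sv)=\sum_x\frac{v_x^2}{\nu_u(x)+sv_x}\asymp\frac1p .$$

Note that $\Phi(\nu_u)=\log p$. So for $0<\varepsilon\le\varepsilon_0$ there is a smooth function $s(u)\asymp\varepsilon p$ such that $\nu_u'=\nu_u+s(u)v$ has $\Phi(\nu_u')=\log p+\varepsilon$. The laws $\nu_u'$ therefore form a second family of exponential tilts, with the same means as the $\nu_u$. Their variances $V=\mathbb V(\nu_u)$ and $V'=\mathbb V(\nu_u')$ are of order one, and

$$V'-V\asymp\varepsilon pM^2,\qquad\mathrm{KL}(\nu_u',\nu_u)\le s(u)^2\sum_x\frac{v_x^2}{\nu_u(x)}\le C_1\varepsilon^2p.$$

Let $f$ be a smooth bump on $[-1/M,1/M]$ with $\int f^2=1$ and $4\int f'^2\le C_2M^2$. Let $P_0$ be the joint law of $u\sim f^2$ and the history when every estimator has law $\nu_u'$. Choose $i$ with $\mathbb E_0T_i(n)\le n/K$. Let $\Psi_u$ be the instance in which estimator $i$ has law $\nu_u$ and the others have law $\nu_u'$, and let $P_i$ be the corresponding joint law.

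Suppose $np\ge K$, and set $\varepsilon=c_1\sqrt{K/(np)}$ with $c_1\le\varepsilon_0$. By (F1), $\mathrm{KL}(P_0,P_i)\le C_1c_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$. Hence the expectation of $T_i(n)$ under $P_i$ is at most $n/K+n/4\le3n/4$.

Apply Theorem 1 with $h_k(x)=x$ on the support. Here $\kappa=1$, and $\gamma_k=V(V'-V)/V'\asymp\varepsilon pM^2$ for $k\ne i$. Thus

$$\sup_uR_n(\Psi_u)\ge M^2\big(c_2\sqrt{Knp}-C_2\big).$$

If $np\ge C_3K$ for a large constant $C_3\ge1$, the right side is at least $\tfrac12c_2M^2\sqrt{Knp}$.

Now let $n\ge16C_3K$. For (b), take $M=2$ and $p=1/4$, and divide all values by $2$.

For (a), take $p=C_3K/n\le1/16$ and $M=p^{-1/q}$. Then $M\ge2$ and $p\le M^{-2}$. Since $pM^q=1$, all $q$th moments are bounded by an absolute constant. Dividing the values by an absolute constant makes these moments at most one, and it changes the regret only by a constant factor. The resulting bound is of order

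$$M^2K\asymp K^{1-2/q}n^{2/q}.\qquad∎$$
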